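# CONTROL VARIATES BEYOND INDEPENDENCE: VARIANCE REDUCTION FOR NONLINEAR QUANTITIES FROM A SINGLE RUN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A control variate (CV) can be applied to a nonlinear quantity by reweighting the empirical distribution. For independent replications, Lam and Wang (2025) showed that this attains the asymptotic variance of the best CV coefficient. Under dependence, their weights can miss that variance by an arbitrarily large factor, and so can batch-means weights with a growing number of batches. We construct nonnegative weights that attain it from a single run, simultaneously for all functionals that are Hadamard differentiable with respect to a given function class. Two conditions are needed. First, the empirical process and finitely many controls obey a joint central limit theorem at a common regularly varying rate, which may be unknown. Second, the normalized errors at run lengths 2, 4, 8, … obey a law of large numbers. No stationarity, mixing or moment condition is imposed. We also show that the second condition cannot be dropped and that, in this generality, the weights must depend on the outputs and the excess risk can decay logarithmically slowly.

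## 1 INTRODUCTION

CV reduces simulation error by exploiting an auxiliary variable whose mean is known. For a nonlinear target, such as a quantile or the solution of a stochastic program, the best CV coefficient involves an influence function. Lam and Wang (2025) avoid computing it by evaluating the target on a weighted empirical distribution. Their Theorem 1 is a central limit theorem (CLT) with the variance of the best coefficient, for independent and identically distributed (i.i.d.) replications.

Many simulations instead produce one long dependent run. The usual remedy is to learn the coefficient from batches. This presumes that the errors of the batches are related in the same way as the errors of the whole run. The presumption can fail when the simulation adapts to its own history. In Section 6.2, every choice of a growing number of batches learns the wrong coefficient, and the resulting loss can be arbitrarily large.

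Our main contribution is to obtain the conclusion of Lam and Wang's theorem without independence and without this presumption. We treat the initial segments of lengths 2, 4, 8, … as replications of the whole run. A self-normalized median regression over these segments estimates the correction to the empirical distribution, without moments and without knowledge of the convergence rate. We then show that this correction can be realized, up to a negligible error, by a probability distribution on the observed outputs. The target is evaluated once, on that distribution.

The theorem assumes a joint CLT for the empirical process and the controls at a common regularly varying rate, together with a law of large numbers across the segments. For strongly mixing output with sample-average controls at the root-$n$ rate, the CLT alone suffices, however slow the mixing. The i.i.d. setting is therefore a special case. The theorem also covers examples with feedback and with long memory. It is an asymptotic result, and we do not claim a finite-sample advantage where the classical weights are valid.

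### 1.1 Related Works

The weighted form of CV was used for quantiles by Hesterberg and Nelson (1998), and it is closely related to empirical likelihood (Qin and Lawless 1994). Later work allows growing numbers of controls (Portier and Segers 2019; Plassier et al. 2020) or general asymptotically linear estimators (Zou et al. 2026). These results concern independent samples.

The closest weighting methods for dependent data are blockwise and smoothed empirical likelihood (Kitamura 1997; Smith 2011). They achieve efficiency under stationarity and conditions on mixing, moments and bandwidth. Belomestny et al. (2020) select CVs for Markov chains by minimizing a spectral variance estimate, and Vats et al. (2019) prove consistency of multivariate batch means under a strong invariance principle. Subsampling estimates limit laws under stationarity and strong mixing (Politis and Romano 1994). All these methods learn from windows within the run.

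When the partial sums have a Brownian limit, one can also use a fixed number $k$ of batches (Nelson 1989). With $d$ controls, this inflates the variance by the factor $(k-2)/(k-d-2)$ (Lavenberg and Welch 1981). In that case our gain is only the removal of this factor. Our theorem, however, does not require a Brownian limit.

Glynn and Whitt (1991) rule out consistent variance estimation from a fixed number of batches. Müller (2007) shows that consistent long-run variance estimators are fragile when the model may change with the sample size. Neither result conflicts with ours, which uses a growing number of segments of one fixed sequence.

The idea of recovering a limit law by averaging over run lengths on a logarithmic scale comes from almost sure central limit theory (Brosamler 1988; Schatte 1988; Berkes and Csáki 2001). It has been used for covariances in stochastic approximation (Pelletier 1998) and for quantiles of test statistics (Denker and Tabacu 2015). The convexity argument in Lemma 2 is standard for median regression (Pollard 1991). To our knowledge, the weights below, their guarantee and the accompanying impossibility results are new.

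## 2 CONTROL VARIATES ESTIMATOR FOR A SINGLE RUN

Let $(Y_t,X_t)_{t\ge1}$ be a sequence of outputs and auxiliary variables. The target is $\varphi(P)$, where $P$ is a distribution on the output space, such as a steady-state law. Let $P_m$ be the empirical distribution of $Y_1,\dots,Y_m$. The control is

$$U_m=\frac1m\sum_{t\le m}f(X_t)-\mu_f\in\mathbb R^d, \tag{1}$$

with $\mu_f$ known and $d$ fixed. Theorem 1 does not use the form (1). There $U_m$ may be any statistic of $X_1,\dots,X_m$, such as a sample quantile minus its known limit.

Fix a class $\mathcal F$ of measurable functions with $\sup_{g\in\mathcal F}|g(y)|<\infty$ for each $y$ and $\sup_{g\in\mathcal F}|Pg|<\infty$. We take $\mathcal F$ countable so that suprema are measurable. Distributions are viewed as elements of $\ell^\infty(\mathcal F)$, with supremum norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$, and $\|(x,u)\|=\|x\|+|u|$.

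**Assumption 1** There is a positive sequence $r_m$, regularly varying with index $\gamma>0$, such that

$$\xi_m:=r_m(P_m-P,\;U_m)\xrightarrow{d}\xi=(\mathbb G,\mathbb U)\quad\text{in }\ell^\infty(\mathcal F)\times\mathbb R^d.$$

The limit is tight, centered and Gaussian, and $\Sigma=\mathrm{Cov}(\mathbb U)$ is nonsingular.

**Assumption 2** For every bounded Lipschitz function $h$ on $\ell^\infty(\mathcal F)\times\mathbb R^d$ that depends on finitely many coordinates,

$$\frac1J\sum_{j=1}^Jh(\xi_{2^j})\to \mathbb E h(\xi)\quad\text{in probability as }J\to\infty.$$

Define the optimal coefficient and the residual process by

$$\beta(g)=\Sigma^{-1}\mathbb E[\mathbb U\,\mathbb G(g)],\qquad R=\mathbb G-\beta^\top\mathbb U.$$

The norm of a tight Gaussian element has finite moments, so $\|\beta\|:=\sup_g|\beta(g)|<\infty$. The process $R$ is symmetric and independent of $\mathbb U$. Moreover,

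$$\mathbb P(\|R\|\le\eta)>0\quad\text{for every }\eta>0. \tag{2}$$

Indeed, by tightness some ball of radius $\eta/2$ has positive probability, and $(R-R')/\sqrt2$ has the law of $R$ when $R'$ is an independent copy.

If $\beta$ were known, we could form the oracle

$$O_n=P_n-\beta^\top U_n,\qquad\text{which satisfies}\qquad r_n(O_n-P)\xrightarrow{d}R. \tag{3}$$

Our goal is an observable probability distribution that matches $O_n$ to first order.

## 3 CHALLENGES AND REMEDY UNDER DEPENDENCE

The weights of Lam and Wang (2025) replace $\beta(g)$ in (3) by the least-squares slope of $g(Y_t)$ on $f(X_t)$. Batch-means weights use the slope between batch averages. Under our assumptions, neither slope needs to converge to $\beta(g)$.

Initial segments do have the correct limit law, but three difficulties remain. Their errors have different and unknown scales. Weak convergence gives no control of moments, which least squares would need. Finally, a corrected empirical distribution need not be a probability distribution.

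We handle the first two difficulties by dividing each segment's error by the size of its control and using absolute deviations. For $n\ge3$, let $J=J_n=\lfloor\log_2(n/\log n)\rfloor$. For each $g\in\mathcal F$, let $\hat\beta(g)$ be the minimizer of least Euclidean norm of

$$L_g(b)=\sum_{j\le J:\;U_{2^j}\ne0}\frac{\big|(P_{2^j}-P_n)g-b^\top U_{2^j}\big|}{|U_{2^j}|}. \tag{4}$$

With one control, $\hat\beta(g)$ is a median of the ratios $(P_{2^j}-P_n)g/U_{2^j}$. Put $Q_n=P_n-\hat\beta^\top U_n$.

For the third difficulty, write $P^W=\sum_{t\le n}W_t\delta_{Y_t}$ for a probability vector $W$. Fix $C\ge1$ and a nonnegative sequence $\delta_n\to0$. Let $\tilde P_n$ be any measurable choice of $P^W$ such that

$$\|\tilde P_n-Q_n\|\le C\min_W\|P^W-Q_n\|+\delta_n|U_n|. \tag{5}$$

Our estimator is $\varphi(\tilde P_n)$. The weights depend on the data and on $\mathcal F$, but not on $\varphi$ or $r_n$. The slack in (5) allows approximate minimization. It also allows a user to keep preferred probability weights, such as the classical ones, whenever they satisfy (5).

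For real outputs and indicators of half-lines with rational endpoints, no optimization is needed in (5). In this case $Q_n$ is a step function, and we may take the distribution function $y\mapsto\min\{1,\max_{x\le y}Q_n(x)\}$. If some $P^W$ is within distance $e$ of $Q_n$, then this running maximum is within $e$ of $P^W$. Hence (5) holds with $C=2$.

## 4 THEORETICAL GUARANTEES FOR THE WEIGHTED ESTIMATOR

Let $\varphi$ be real-valued on a subset of $\ell^\infty(\mathcal F)$ that contains $P$ and the finitely supported probability distributions. We call $\varphi$ *differentiable* if it is Hadamard differentiable at $P$, tangentially to a closed linear subspace that contains $\mathbb G$ almost surely. We extend its derivative $\varphi'$ to a continuous linear functional on $\ell^\infty(\mathcal F)$. Statements in probability refer to outer probability where necessary.

**Theorem 1** Under Assumptions 1 and 2,

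$$r_n\|\tilde P_n-O_n\|\to0\quad\text{in probability}. \tag{6}$$

Consequently, for every differentiable $\varphi$,

$$r_n\big(\varphi(\tilde P_n)-\varphi(P)\big)\xrightarrow{d}\mathcal N(0,\sigma_{CV}^2),\qquad \sigma_{CV}^2=\min_{b\in\mathbb R^d}\mathrm{Var}\big(\varphi'(\mathbb G)-b^\top\mathbb U\big). \tag{7}$$

For i.i.d. data, a Donsker class and a scalar control with finite positive variance, Assumption 1 holds with $r_n=\sqrt n$, and Assumption 2 follows from Proposition 2 below. Then $\sigma^2_{CV}=(1-\mathrm{Corr}(IF_\varphi,f)^2)\mathrm{Var}(IF_\varphi)$, where $IF_\varphi$ is the influence function. This is the variance in Theorem 1 of Lam and Wang (2025).

The proof uses three lemmas, all under Assumptions 1 and 2. Since $2^J\le n/\log n$, Potter's bounds for regularly varying sequences give

$$\epsilon_n:=\max_{j\le J}r_{2^j}/r_n\to0. \tag{8}$$

Define

$$\hat\xi_j=(\hat x_j,\hat u_j)=r_{2^j}(P_{2^j}-P_n,\;U_{2^j}).$$

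The first lemma shows that these points reproduce the law of $\xi$. Let $BL$ be the class of functions on $\ell^\infty(\mathcal F)\times\mathbb R^d$ that are bounded by one and have Lipschitz constant at most one.

**Lemma 1.** *We have*

$$\sup_{h\in BL}\Big|\frac1J\sum_{j\le J}h(\hat\xi_j)-\mathbb Eh(\xi)\Big|\to0\quad\text{in probability}.$$

*The same holds with $\xi_{2^j}$ in place of $\hat\xi_j$.*

*Proof.* By (8),

$$\max_{j\le J}\|\hat\xi_j-\xi_{2^j}\|\le\epsilon_nr_n\|P_n-P\|=o_P(1). \tag{9}$$

It therefore suffices to treat $\xi_{2^j}$.

Weak convergence to a tight limit in $\ell^\infty(\mathcal F)$ implies that, for every $\eta>0$, some finite partition of $\mathcal F$ makes the upper limit of the probability of a within-cell oscillation exceeding $\eta$ smaller than $\eta$ (van der Vaart and Wellner 1996, Lemma 1.3.8 and Theorem 1.5.6). Choose a representative in each cell. For any $\eta>0$, this gives a map $\pi:\mathcal F\to\mathcal F$ with finite range such that, writing $(x,u)^\pi=(x\circ\pi,u)$,

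$$\limsup_m\mathbb E\min\{2,\|\xi_m-\xi_m^\pi\|\}\le\eta.$$

By weak convergence, the same bound holds for $\xi$. Replacing every $\xi_{2^j}$ and $\xi$ by its $\pi$-version therefore changes the supremum by at most a random variable whose expectation has upper limit at most $2\eta$.

The remaining supremum is at most a bounded Lipschitz distance between two laws on a fixed finite-dimensional space. Apply Assumption 2 to a countable convergence-determining family of bounded Lipschitz functions on that space. Every subsequence then has a further subsequence along which the empirical laws converge weakly almost surely. The distance thus tends to zero in probability. Markov's inequality and $\eta\downarrow0$ complete the proof. ∎

The next lemma shows that (4) recovers the optimal coefficient uniformly over $\mathcal F$.

**Lemma 2.** *$\|\hat\beta-\beta\|\to0$ in probability.*

*Proof.* Fix $\eta>0$. For $g\in\mathcal F$, $|v|=\eta$ and $u\ne0$, let

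$$h_{g,v}(x,u)=\Big|z-\frac{v^\top u}{|u|}\Big|-|z|,\qquad z=\frac{x(g)-\beta(g)^\top u}{|u|},$$

and let $h_{g,v}(x,0)=0$. The factors $r_{2^j}$ cancel in these ratios, so

$$L_g(\beta(g)+v)-L_g(\beta(g))=\sum_{j\le J}h_{g,v}(\hat\xi_j). \tag{10}$$

We have $|h_{g,v}|\le\eta$, and $h_{g,v}$ is unchanged if $z$ is truncated to $[-\eta,\eta]$. Hence $h_{g,v}$ is Lipschitz on $\{|u|\ge\delta\}$, with a constant depending only on $\eta$, $\delta$ and $\|\beta\|$.

Let $\chi(u)\in[0,1]$ be Lipschitz, equal to zero for $|u|\le\delta$ and to one for $|u|\ge2\delta$. After multiplication by a constant, Lemma 1 applies uniformly to the functions $\chi h_{g,v}$ and $1-\chi$. Also $|h_{g,v}-\chi h_{g,v}|\le\eta(1-\chi)$, and $\mathbb E[1-\chi(\mathbb U)]\to0$ as $\delta\downarrow0$. It follows that

$$\sup_{g\in\mathcal F,\;|v|=\eta}\Big|\frac1J\sum_{j\le J}h_{g,v}(\hat\xi_j)-\mathbb Eh_{g,v}(\xi)\Big|\to0\quad\text{in probability}. \tag{11}$$

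For real $z$ and $c$, we have $\tfrac12(|z-c|+|z+c|)-|z|=(|c|-|z|)^+$. Since $R$ is symmetric and independent of $\mathbb U$,

$$\mathbb Eh_{g,v}(\xi)=\mathbb E\frac{(|v^\top\mathbb U|-|R(g)|)^+}{|\mathbb U|}\ge\mathbb E\frac{(|v^\top\mathbb U|-\|R\|)^+}{|\mathbb U|}.$$

The last expression does not depend on $g$ and is continuous in $v$. It is positive by (2), independence and the nonsingularity of $\Sigma$. Its minimum over $|v|=\eta$ is therefore positive.

By (10) and (11), with probability tending to one, $L_g(\beta(g)+v)>L_g(\beta(g))$ for all $g$ and all $|v|=\eta$. By convexity, every minimizer of every $L_g$ then lies within $\eta$ of $\beta(g)$. ∎

It remains to show that nonnegative weights can follow the oracle. We find a segment whose control points opposite to $U_n$ and whose residual is small, and we give that segment a little extra mass.

**Lemma 3.** *$r_n\min_W\|P^W-O_n\|\to0$ in probability.*

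*Proof.* Fix $\eta>0$. For each unit vector $w\in\mathbb R^d$, let

$$h_w(x,u)=\big(\eta-\|x-\beta^\top u\|-|u-w|\big)^+.$$

These functions are uniformly bounded and uniformly Lipschitz. By independence,

$$\mathbb Eh_w(\xi)\ge\frac\eta2\,\mathbb P(\|R\|\le\eta/4)\,\mathbb P(|\mathbb U-w|\le\eta/4).$$

By (2) and the positivity of the density of $\mathbb U$, this is bounded away from zero uniformly in $w$. Lemma 1 shows that, with probability tending to one, every unit vector $w$ admits an index $j\le J$ with $h_w(\hat\xi_j)>0$. For that index,

$$\|\hat x_j-\beta^\top w\|\le(1+\|\beta\|)\eta. \tag{12}$$

If $U_n=0$, then $O_n=P_n$ and there is nothing to prove. Otherwise take $w=-U_n/|U_n|$, choose $j$ as in (12), and put $a=r_{2^j}|U_n|$. By (8), $a\le\epsilon_nr_n|U_n|=o_P(1)$. Thus, with probability tending to one,

$$(1-a)P_n+aP_{2^j}=P_n+|U_n|\hat x_j$$

is of the form $P^W$. Since $O_n=P_n+|U_n|\beta^\top w$, its distance from $O_n$ is at most $(1+\|\beta\|)\eta|U_n|$. The lemma follows because $r_n|U_n|=O_P(1)$ and $\eta$ is arbitrary. ∎

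*Proof of Theorem 1.* By Lemma 2, $\|Q_n-O_n\|\le\|\hat\beta-\beta\|\,|U_n|=o_P(1/r_n)$. By (5) and Lemma 3,

$$\|\tilde P_n-O_n\|\le C\min_W\|P^W-O_n\|+(C+1)\|Q_n-O_n\|+\delta_n|U_n|=o_P(1/r_n).$$

This proves (6), and (3) gives $r_n(\tilde P_n-P)\xrightarrow{d}R$.

Each component of $\beta$ is a Bochner integral of a scalar multiple of $\mathbb G$. It therefore lies in the tangent subspace, and so does $R$. The functional delta method (van der Vaart and Wellner 1996, Theorem 3.9.4) and (6) give

$$r_n\big(\varphi(\tilde P_n)-\varphi(P)\big)=\varphi'\big(r_n(O_n-P)\big)+o_P(1)\xrightarrow{d}\varphi'(R). \tag{13}$$

Finally,

$$\varphi'(\mathbb G)-b^\top\mathbb U=\varphi'(R)+(\varphi'(\beta)-b)^\top\mathbb U$$

is a sum of independent centered Gaussian variables. Its least variance over $b$ is $\mathrm{Var}\,\varphi'(R)$. ∎

The same decomposition shows that subtracting a nonlinear function of $\mathbb U$ cannot lower the limiting variance further.

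## 5 FURTHER DISCUSSIONS

### 5.1 Verifying Assumption 2

Assumption 2 holds when the errors at very different run lengths are nearly independent.

**Proposition 2** Under Assumption 1, each of the following conditions implies Assumption 2.

(a) The control has the form (1), $\gamma<1$, and $\alpha_m\to0$. Here $\alpha_m$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over events $A$ determined by times $t\le m$ and $B$ determined by times $t>2m$.

(b) For each $i$, the finite-dimensional projections of $(\xi_m,\xi_{2^im})$ have jointly Gaussian limits as $m\to\infty$, and the limiting cross-covariances tend to zero as $i\to\infty$.

*Proof.* Take $h$ as in Assumption 2, and let

$$\kappa_i=\limsup_{j\to\infty}\big|\mathrm{Cov}\big(h(\xi_{2^j}),h(\xi_{2^{j+i}})\big)\big|.$$

Split $\{1,\dots,J\}$ into consecutive groups of length $L$ and a remainder. The triangle inequality in $L^2$ gives

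$$\limsup_{J\to\infty}\mathrm{Var}\Big(\frac1J\sum_{j\le J}h(\xi_{2^j})\Big)\le\frac1{L^2}\sum_{i,i'\le L}\kappa_{|i-i'|}.$$

Since $\mathbb Eh(\xi_{2^j})\to\mathbb Eh(\xi)$ and $L$ is arbitrary, it suffices to show that $\kappa_i\to0$.

Under (b), the Gaussian limit pairs converge in law to an independent pair as $i\to\infty$, so $\kappa_i\to0$.

Under (a), let $m=2^j$ and $n=2^im$ with $i\ge2$. Write $\xi_n=q\,\xi_{2m}+\xi'$, where $q=2mr_n/(nr_{2m})$ and $\xi'$ depends only on times after $2m$. The covariance inequality for strong mixing gives

$$|\mathrm{Cov}(h(\xi_m),h(\xi'))|\le4\alpha_m\sup|h|^2.$$

Also $q\to2^{-(i-1)(1-\gamma)}$ as $j\to\infty$. For a constant $C_h$, it follows that

$$\kappa_i\le C_h\,\mathbb E\min\{1,\,2^{-(i-1)(1-\gamma)}\|\xi\|\}\to0.$$ ∎

### 5.2 Closed-Form Weights and Non-Gaussian Limits

If the rate is known and moments are controlled, least squares across segments gives weights that depend only on the controls. Define

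$$M=\sum_{j\le J}\hat u_j\hat u_j^\top,\qquad \check P_n=P_n-\sum_{j\le J}r_{2^j}\,(U_n^\top M^{-1}\hat u_j)\,(P_{2^j}-P_n),$$

with $\check P_n=P_n$ if $M$ is singular. These weights sum to one but may be negative.

**Proposition 3** Let Assumptions 1 and 2 hold, except that the tight centered limit $\xi$ need not be Gaussian. If the variables $\|\xi_{2^j}\|^2$ are uniformly integrable, then $r_n\|\check P_n-O_n\|\to0$ in probability.

*Proof.* We have $\check P_n=P_n-\check\beta^\top U_n$, where $\check\beta=M^{-1}\sum_j\hat u_j\hat x_j$. The proof of Lemma 1 did not use Gaussianity. Apply it, at the points $\xi_{2^j}$, to the entries of $uu^\top$ and $u\,x(g)$ multiplied by a Lipschitz cutoff in $\|(x,u)\|$. Uniform integrability removes the cutoff, uniformly in $g$.

By (9), centering at $P_n$ instead of $P$ changes the second average by at most $o_P(1)J^{-1}\sum_j|\hat u_j|=o_P(1)$. Hence $M/J\to\Sigma$ and $J^{-1}\sum_j\hat u_j\hat x_j\to\mathbb E[\mathbb U\mathbb G]$ in norm, in probability. Thus $\|\check\beta-\beta\|=o_P(1)$. ∎

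### 5.3 Confidence Intervals

When the rate is known, $J$ further evaluations of $\varphi$ give a consistent variance estimate. Set $\tilde P_2=P_2$, and let $\Phi$ be the standard normal distribution function.

**Corollary 4** Under Assumptions 1 and 2, for every differentiable $\varphi$,

$$\hat\sigma_n=\frac{\operatorname{median}_{j\le J}\;r_{2^j}\,|\varphi(\tilde P_{2^j})-\varphi(\tilde P_n)|}{\Phi^{-1}(3/4)}\to\sigma_{CV}\quad\text{in probability}.$$

If $\sigma_{CV}>0$, the interval $\varphi(\tilde P_n)\pm\Phi^{-1}(1-\alpha/2)\hat\sigma_n/r_n$ has limiting coverage $1-\alpha$.

*Proof.* Let $D_j=r_{2^j}(\varphi(\tilde P_{2^j})-\varphi(\tilde P_n))$ and $D_j'=\varphi'(r_{2^j}(O_{2^j}-P))$. By (8), (13) and Markov's inequality, $J^{-1}\sum_j\min\{1,|D_j-D_j'|\}\to0$ in probability. Each $D'_j$ is the same Lipschitz function of $\xi_{2^j}$. By Lemma 1, the empirical law of the $D_j$ therefore converges weakly in probability to $\mathcal N(0,\sigma_{CV}^2)$. The absolute value of this limit has the unique median $\sigma_{CV}\Phi^{-1}(3/4)$, which proves consistency. Coverage follows from (7). ∎

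### 5.4 Limits to Further Improvement

The following obstructions arise already for the mean, with $\mathcal F=\{y\mapsto y\}$, $f(x)=x$, $\mu_f=0$ and $r_n=\sqrt n$.

**Proposition 5**

(a) No estimator $T_n$ satisfies $\sqrt n(T_n-O_n)\to0$ in probability for every sequence obeying Assumption 1 alone.

(b) No weights that are functions of $X_1,\dots,X_n$ alone, even signed ones, satisfy (6) for every sequence obeying Assumptions 1 and 2.

(c) There is a Gaussian family indexed by $(\theta,a)\in\mathbb R^2$, with target $\theta$, that obeys both assumptions with $\sigma_{CV}^2=1$ and in which every estimator satisfies

$$\sup_{\theta,a}\;n\,\mathbb E(T_n-\theta)^2\ge1+\frac{2}{\pi(1+\log n)},\qquad n\ge2.$$

*Proof of (a).* Let $(Y_t,X_t)=\eta_t+(\sqrt t-\sqrt{t-1})\zeta$, where the $\eta_t$ are i.i.d. $\mathcal N(0,I_2)$ and $\zeta\sim\mathcal N(0,\Delta)$ is independent of them. Then $\xi_n\sim\mathcal N(0,I_2+\Delta)$.

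The choices $\Delta=I_2$ and $\Delta=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ give $\beta=0$ and $\beta=1/3$. The two laws of the entire sequence are mutually absolutely continuous, so convergence in probability transfers between them. An estimator matching both oracles would force $\sqrt n\bar X\to0$ in probability, which is false.

*Proof of (b).* Suppose such weights $W_t=W_{n,t}$ exist. Let all $X_t$ and $\varepsilon_t$ be independent standard normal variables. Applying (6) to $Y=\varepsilon$ and to $Y=X$ gives, in probability,

$$V_n:=n\sum_t(W_t-1/n)^2\to0,\qquad\sqrt n\sum_tW_tX_t\to0.$$

Call $t<n$ a *jump* if $W_t\ne W_{t+1}$. Let $A_n$ be deterministic sets of bounded size. If every jump lies in $A_n$, the weights are constant on a bounded number of deterministic intervals $I$. On that event, the Cauchy–Schwarz inequality gives

$$\sqrt n|\bar X|\le\sqrt n\Big|\sum_tW_tX_t\Big|+\Big(V_n\sum_I\frac{(\sum_{t\in I}X_t)^2}{|I|}\Big)^{1/2}.$$

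The right side is $o_P(1)$, whereas $\sqrt n\bar X$ is standard normal. So with probability tending to one there is a jump outside $A_n$.

We now construct run lengths $n_1<n_2<\cdots$, starting from $n_0=0$. At stage $L$, consider a large $n$ and put $A^1=\{1,\dots,n_{L-1}\}$. For $l=1,\dots,L$, let $\tau_l$ be the first jump outside $A^l$, if one exists, and set

$$A^{l+1}=A^l\cup\{t:\mathbb P(\tau_l=t)>1/L\}.$$

These sets are deterministic and have at most $n_{L-1}+L^2$ elements. We can therefore choose $n=n_L$ so that all the $\tau_l$ exist with probability at least $1/2$.

Let $\tau=\tau_l$ for an independent uniform index $l$. A given $t$ has $\mathbb P(\tau_l=t)>1/L$ for at most one $l$, so $\mathbb P(\tau=t)\le2/L$. When $\tau$ exists, put $H_\tau=s_L/(W_{n_L,\tau}-W_{n_L,\tau+1})$, where $s_L$ is an independent fair sign. Set $H_t=0$ at all times not selected at any stage.

Let $Y_t=\varepsilon_t+H_t-H_{t-1}$. Its $m$th partial sum differs from that of $\varepsilon$ by $H_m$, and $\mathbb P(H_m\ne0)\to0$. Both assumptions therefore hold, with target zero. However, when $\tau$ exists, $\sum_tW_{n_L,t}Y_t$ equals $s_L$ plus a variable that does not involve $s_L$. Its absolute value is thus at least one with probability at least $1/4$. The weighted mean is not even consistent, a contradiction.

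*Proof of (c).* Let all $\eta_t$ and $\varepsilon_t$ be independent standard normal variables, and set

$$X_t=(\eta_1+\dots+\eta_t)/t,\qquad Y_t=\theta+aX_t+\varepsilon_t.$$

Then $\mathrm{Cov}(X_s,X_t)=1/\max(s,t)$. Hence $\mathrm{Var}(\sqrt n\bar X)=2-n^{-1}\sum_{t\le n}1/t$, which lies in $[1,2]$ and tends to $2$. The covariance between the normalized controls at lengths $m$ and $Km$ tends to $(2+\log K)/\sqrt K$. The corresponding covariance for $\varepsilon$ is $1/\sqrt K$. Assumption 1 and Proposition 2(b) apply, with $\beta=a$ and $\sigma^2_{CV}=1$.

Give $\theta$ and $a$ independent centered normal priors, and let their variances tend to infinity. The posterior variance of $\theta$ increases to $1/n+\bar X^2/\sum_t(X_t-\bar X)^2$. By monotone convergence and the Cauchy–Schwarz inequality,

$$\sup_{\theta,a}n\,\mathbb E(T_n-\theta)^2\ge1+\mathbb E\frac{n\bar X^2}{\sum_tX_t^2}\ge1+\frac{(\mathbb E|\sqrt n\bar X|)^2}{\mathbb E\sum_tX_t^2}\ge1+\frac{2/\pi}{1+\log n}.$$ ∎

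## 6 EXAMPLES

### 6.1 Steady-State Simulation

Let $(Y_t,X_t)$ be a function of an aperiodic, positive Harris recurrent Markov chain, started from any distribution. Convergence of its transition laws in total variation gives $\alpha_m\to0$.

Suppose the empirical process and the control (1) satisfy the joint CLT of Assumption 1 with $r_n=\sqrt n$. Proposition 2(a) then supplies Assumption 2. Theorem 1 gives the best-coefficient variance for every differentiable functional, and Corollary 4 gives a confidence interval when that variance is positive. No drift condition, mixing rate or batch size is required.

### 6.2 Simulation with Feedback

Let the $X_t$ be i.i.d. standard normal, take $f(x)=x$, and fix $p>1$ and $c\in\mathbb R$. Suppose the output responds to the current input and to a running average of earlier inputs:

$$Y_t=\theta+cX_t+M_{t-1},\qquad M_t=p\,t^{-p}\sum_{s\le t}s^{p-1}X_s,\qquad M_0=0.$$

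Take $\mathcal F=\{y\mapsto y\}$ and target $\theta$.

The coefficient of $X_s$ in $\sum_{t\le n}M_{t-1}$ is $ps^{p-1}\sum_{t=s}^{n-1}t^{-p}$. It is uniformly bounded. When $s/n\to x\in(0,1)$, it tends to $1-\psi(x)$, where

$$\psi(x)=\frac{px^{p-1}-1}{p-1},\qquad\int_0^1\psi=0,\qquad\int_0^1\psi^2=\frac1{2p-1}.$$

All variables are Gaussian, and the cross-covariances between lengths $m$ and $Km$ are $O(K^{-1/2})$. Both assumptions hold with $r_n=\sqrt n$, and

$$\beta=c+1,\qquad\sigma_{CV}^2=\frac1{2p-1}.$$

Now split $n=kb$ observations into $k$ batches, where $k\to\infty$. The case $k=n$ gives the weights of Lam and Wang (2025). Let $S_j$ and $N_j$ be the sums of $X_t$ and $M_{t-1}$ over batch $j$. The fitted slope $\hat b$ satisfies

$$(\hat b-c)^2\le\frac{\sum_jN_j^2}{\sum_j(S_j-\bar S)^2}.$$

Since $\mathbb EM_t^2\le p^2/t$, we have $\mathbb EN_j^2\le C_pb/j$. The denominator has the law of $b\chi^2_{k-1}$. Hence $(\hat b-c)^2=O_P(\log k/k)$.

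Every such batching scheme therefore has limiting variance $1+1/(2p-1)$, which is $2p$ times the variance attained in Theorem 1. When $c=0$, batching gains nothing over plain Monte Carlo, while our weights reduce the variance by the factor $2p$. When $c=-1$, batching is worse than plain Monte Carlo by that factor.

### 6.3 Long Memory

Let $X_t$ be a stationary standard Gaussian sequence with $\mathrm{Cov}(X_1,X_{1+t})\sim t^{-D}$, where $0<D<1$. Let $Y_t=G(X_t)$ and $f(x)=x$, and let $\mathcal F$ consist of indicators of half-lines. Suppose $b(y)=\mathbb E[X_1I(Y_1\le y)]$ is not identically zero. The uniform reduction principle of Dehling and Taqqu (1989) gives

$$\sup_y\big|(P_n-P)((-\infty,y])-b(y)\bar X\big|=o_P(n^{-D/2}).$$

The normalized partial sums of $X_t$ converge to fractional Brownian motion with Hurst index $1-D/2$. Its correlation between times $1$ and $K$ tends to zero as $K\to\infty$. Both assumptions thus hold with $r_n=n^{D/2}$, $\beta=b$ and $R=0$.

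By Theorem 1, $\varphi(\tilde P_n)-\varphi(P)=o_P(n^{-D/2})$ for every differentiable $\varphi$. This improves on the rate of the plain estimator whenever $\varphi'(b)\ne0$, and the weights require no knowledge of $D$.
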